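# Distributed Optimization Over Unbalanced Markovian Switching Networks: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the consensus subgradient algorithm with two step-sizes over directed graphs that switch according to a finite Markov chain. Its almost sure convergence is known when every graph is weight-balanced, or when the next graph is balanced in conditional expectation. We drop all balance assumptions and give a necessary and sufficient condition for the agents to converge almost surely to a common optimal solution. The condition involves a rational weight vector determined by the network. For step-sizes of orders $k^{-\delta_1}$ and $k^{-\delta_2}$ with $\delta_2\le 1$ and $2\delta_2-\delta_1>1$, it reads $\delta_2+r\delta_1>1$, where $r$ is the *balance order* of the network. Every order occurs, and bursty packet losses already produce the orders one and two.

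## I. Introduction

In distributed optimization, a group of agents minimizes a sum of private objective functions by exchanging estimates with neighbors. The basic method [1] combines an averaging step with a local subgradient step. Since links fail in practice, it matters which random networks allow this method to find the optimum.

Networks that are independent over time are well understood. Almost sure convergence was proved in [2] for doubly stochastic weights, and in [3] for broadcast protocols, whose weights are doubly stochastic only in expectation. For smooth objectives and bounded iterates, [4] showed that i.i.d. row stochastic weights reweight the local objectives by the Perron vector of the mean matrix.

Markovian switching models links with memory [5]. Yi and Li [6] proved almost sure convergence over such networks when every graph has a doubly stochastic adjacency matrix and the step-size exponents satisfy $0<\delta_1<\delta_2\le1$ and $\delta_2-\delta_1\ge\frac12$. Aghajan and Touri [7], with one step-size, and Li, Fu and Fu [8], with two, relaxed double stochasticity to balance in conditional expectation given the past. These works allow non-Markovian dependence, and [8] also allows noise and linearly growing subgradients, which we do not treat. However, conditional balance fails for ordinary bursty losses, because a link that is down now is more likely to be down at the next step. Imbalance can also be corrected by adding variables to the protocol [9]. Our question concerns the unmodified algorithm.

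We determine exactly the Markovian networks for which the conclusion of [6, Theorem 2] holds.

1. We show that the agents track a centralized subgradient method for $\sum_iw_i(\alpha_k)f_i$, where $\alpha_k$ is the consensus step-size and $w$ is a rational function determined by the network.
2. With subgradient step-size $\beta_k$, we prove that convergence holds for all objectives if and only if $\sum_k\beta_k\|w(\alpha_k)-\mathbf 1/N\|<\infty$. Necessity holds for each individual network, even when the solution set is compact.
3. For power-law step-sizes, we decide every pair of positive exponents off the line $2\delta_2-\delta_1=1$.

In particular, conditional balance is not necessary, and balance of the stationary mean graph is not sufficient.

Several ingredients are borrowed. The condition $\sum_k\beta_k^2/\alpha_k<\infty$ appears in [10]. Our quadratic function is of the type used by Touri and Nedić [11] with absolute probability processes, and the Poisson equation is a standard tool for Markovian noise [12]. The dependence of $w$ on $\alpha$ is akin to the step-size bias of Markovian linear stochastic approximation in [13]. Producing oscillations from nested convex sets is an idea used by Torralba and by Bolte and Pauwels; see [14].

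Section II formulates the problem, and Section III states the algorithm and the results. Section IV contains the proofs and two examples, and Section V concludes. Three key lemmas are proved in the Appendix.

*Notations:* $\mathbf 1$ is the all-ones vector, $\mathbf e_i$ is the $i$th unit vector, and $\|\cdot\|$ is the Euclidean norm. The coordinates of $x\in\mathbb R^2$ are $x^{(1)},x^{(2)}$. The letter $C$ denotes deterministic constants that do not depend on time and may change from line to line. A row stochastic matrix $A=[a_{ij}]$ defines a digraph in which $i$ hears $j$ when $a_{ij}>0$. Its Laplacian is $L=I-A$, and it is *balanced* if $\mathbf 1^TL=0$.

## II. Problem Formulation

The agents $\mathcal V=\{1,\dots,N\}$, $N\ge2$, seek to solve
$$\min_{x\in\mathbb R^n}f(x),\qquad f=\sum_{i=1}^Nf_i,\tag{1}$$
where only agent $i$ knows $f_i:\mathbb R^n\to\mathbb R$. Let $f^*$ be the optimal value and $X^*$ the solution set.

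**Assumption 1.** The set $X^*$ is nonempty. Each $f_i$ is convex, and its subgradients have norm at most $l$.

Let $A_1,\dots,A_m$ be row stochastic matrices with Laplacians $L_1,\dots,L_m$. Let $\theta(k)$ be a Markov chain on $\mathcal I=\{1,\dots,m\}$ with transition matrix $P=[p_{st}]$ and any initial law. The weights at time $k$ are $[a_{ij}(k)]=A_{\theta(k)}$. Put $\mathcal F_k=\sigma(\theta(0),\dots,\theta(k))$.

**Assumption 2.** The chain is irreducible, and the union of the $m$ digraphs is strongly connected.

Neither balance nor aperiodicity is assumed. We write $\mu$ for the stationary law of the chain and $\bar L=\sum_s\mu_sL_s$ for the Laplacian of the *mean graph*.

## III. Distributed Algorithm and Main Results

We use the algorithm of [6] without change.

**Algorithm 1.** Starting from deterministic states $x_i(0)$, each agent updates
$$x_i(k+1)=x_i(k)+\alpha_k\sum_{j=1}^Na_{ij}(k)\big(x_j(k)-x_i(k)\big)-\beta_kd_i(k),\tag{2}$$
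where $d_i(k)\in\partial f_i(x_i(k))$ is $\mathcal F_k$-measurable.

Fix the network and the step-sizes. We call Algorithm 1 **exact** if, for every $n$, all objectives satisfying Assumption 1, and all initial states and subgradient choices, there is a random $x^*\in X^*$ such that
$$\lim_{k\to\infty}x_i(k)=x^*\quad\text{for all }i\in\mathcal V,\quad\text{a.s.}$$
This is the conclusion of [6, Theorem 2].

**Assumption 3.** The sequences $\alpha_k,\beta_k$ are deterministic, positive and nonincreasing, $\alpha_\infty:=\lim_k\alpha_k<1$, and
$$\sum_k\beta_k=\infty,\qquad\sum_k\beta_k^2/\alpha_k<\infty.$$

This includes all step-sizes of [6], as well as constant $\alpha_k\in(0,1)$. It implies $\sum_k\beta_k^2<\infty$. It also implies $\sum_k\alpha_k=\infty$, since $2\beta_k\le\alpha_k+\beta_k^2/\alpha_k$. Fix $k_0$ with $\bar\alpha:=\alpha_{k_0}<1$.

For $\alpha\in(0,1)$, consider the following linear equations for probability vectors $v_1,\dots,v_m\in\mathbb R^N$:
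$$v_s^T=q_s^T(I-\alpha L_s),\qquad q_s:=\sum_tp_{st}v_t,\qquad s\in\mathcal I.\tag{3}$$

**Lemma 1.** Under Assumption 2, (3) has a unique solution $v_s(\alpha)$. Its entries are ratios of polynomials of degree less than $mN$, and they extend to positive functions without poles on $[0,1)$. For every $s$, $v_s(0)$ is the probability vector $\pi$ with $\pi^T\bar L=0$.

Define the *effective weights* by
$$w(\alpha)=\sum_s\mu_sv_s(\alpha)=\sum_s\mu_sq_s(\alpha).$$
The **balance order** $r$ is the order of vanishing of $w(\alpha)-\mathbf 1/N$ at $\alpha=0$, with $r=\infty$ if this function is identically zero. By Lemma 1, either $r<mN$ or $r=\infty$. Moreover, $r\ge1$ if and only if the mean graph is balanced.

For $k\ge k_0$, put
$$y(k)=\frac1N\sum_ix_i(k),\qquad J_k=\sum_iw_i(\alpha_k)f_i,\qquad\varepsilon_k=\Big\|w(\alpha_k)-\frac{\mathbf 1}N\Big\|_1 .$$

**Theorem 1 (Almost sure consensus and tracking).** Let Assumptions 1–3 hold.

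1. For every $i$, $\|x_i(k)-y(k)\|\to0$ a.s.
2. If a deterministic sequence satisfies
$$u_{k+1}\in u_k-\beta_k\partial J_k(u_k)\tag{4}$$
for $k\ge k_0$, then $\|y(k)-u_k\|$ has a finite limit a.s.

**Theorem 2 (Necessary and sufficient condition).** Let Assumptions 2 and 3 hold. Algorithm 1 is exact if and only if
$$\sum_{k\ge k_0}\beta_k\varepsilon_k<\infty.\tag{5}$$
More precisely:

1. If (5) holds, the algorithm is exact, and $\sum_k\beta_k\mathbb E[f(x_i(k))-f^*]<\infty$ for every $i$ under Assumption 1.
2. If (5) fails, there are objectives on $\mathbb R^2$ satisfying Assumption 1, with $X^*$ compact, such that from any initial states, almost surely no agent's state converges.
3. The weaker conclusion $\operatorname{dist}(x_i(k),X^*)\to0$ a.s. holds for all problems satisfying Assumption 1 with bounded $X^*$ if and only if $w(\alpha_\infty)=\mathbf 1/N$.

**Theorem 3 (Power-law step-sizes).** Let Assumption 2 hold, and let
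$$\alpha_k=\frac{a_1}{(k+1)^{\delta_1}},\qquad\beta_k=\frac{a_2}{(k+1)^{\delta_2}},$$
where $a_1,a_2,\delta_1,\delta_2>0$ and $2\delta_2-\delta_1\ne1$. Algorithm 1 is exact if and only if
$$\delta_2\le1,\qquad2\delta_2-\delta_1>1,\qquad\delta_2+r\delta_1>1.\tag{6}$$

**Remark 1.** With respect to $\mathcal F_k$, the conditional balance of [7], [8] means $\sum_tp_{st}\mathbf 1^TL_t=0$ for all $s$. In that case $v_s^T=\frac1N\mathbf 1^T(I-\alpha L_s)$ solves (3) with $q_s=\mathbf 1/N$. Hence these networks, which include those of [6], have $r=\infty$. Even for them, Theorem 3 enlarges the exponent region of [6] to $2\delta_2-\delta_1>1$. Example 1 gives networks with $r=\infty$ that are not conditionally balanced.

**Remark 2.** For $1\le r<\infty$, region (6) is a triangle with vertices $(0,1)$, $(1,1)$ and $\big(\frac1{2r+1},\frac{r+1}{2r+1}\big)$. In its interior, Theorem 2(1) and Jensen's inequality give the expected optimality gap $O(k^{\delta_2-1})$ for the $\beta$-weighted time average of each agent's states. Every rate exponent below $r/(2r+1)$ is therefore attainable.

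## IV. The Proof of Main Results

For $k\ge k_0$, the matrix $W(k)=I-\alpha_kL_{\theta(k)}$ is row stochastic, with diagonal entries at least $1-\bar\alpha$. Write $v(k)=v_{\theta(k)}(\alpha_k)$ and $q(k)=q_{\theta(k)}(\alpha_k)$, with entries $v_i(k)$ and $q_i(k)$. By (3),
$$q(k)^TW(k)=v(k)^T,\qquad\mathbb E[v(k+1)\mid\mathcal F_k]=q_{\theta(k)}(\alpha_{k+1}).\tag{7}$$
By Lemma 1, the entries of all $v_s$ and $q_s$ are Lipschitz on $[0,\bar\alpha]$ and bounded below there by some $c_0>0$.

The states $x_i(k+1)$ are $\mathcal F_k$-measurable. Each $\mathcal F_k$ is finite, so all adapted variables are integrable. Set
$$e(k)=\max_{i,j}\|x_i(k)-x_j(k)\|,\qquad\Delta_k=\alpha_k-\alpha_{k+1},\qquad\gamma_k=\Delta_k+\beta_k-\beta_{k+1}+\beta_k^2 .$$
Under Assumption 3, $\sum_k\gamma_k<\infty$.

**Lemma 2.** Under Assumptions 1–3,
$$\sum_k\alpha_k\mathbb E[e(k)^2]<\infty,\qquad\sum_k\beta_k\mathbb E[e(k)]<\infty,\qquad e(k)\to0\ \text{ a.s.}$$

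**Lemma 3.** Let Assumptions 1–3 hold and let $K\ge k_0$. For $k\ge K$, let $u_k,\eta_k$ be adapted, with $\|\eta_k\|\le l$ and $u_{k+1}=u_k-\beta_k\eta_k$. Put
$$U_k=\sum_iv_i(k)\|x_i(k)-u_k\|^2,\qquad G_k=J_k(y(k))-J_k(u_k)-\eta_k^T(y(k)-u_k).$$
There is an adapted sequence $Y_k$ such that
$$Y_k\ge U_k/2,\qquad|Y_k-U_k|\le C\big(\beta_k\sqrt{U_k}+\beta_k^2\big),\tag{8}$$
$$\mathbb E[Y_{k+1}\mid\mathcal F_k]\le(1+C\gamma_k)Y_k-2\beta_kG_k+C\big(\gamma_k+\beta_ke(k)\big).\tag{9}$$
The constants do not depend on $K$ or on the sequences $u_k,\eta_k$.

By Jensen's and Minkowski's inequalities,
$$c_0\|y(k)-u_k\|^2\le U_k,\qquad\big|\sqrt{U_k}-\|y(k)-u_k\|\big|\le e(k).\tag{10}$$
Thus, by (8) and Lemma 2, if $Y_k$ has a finite limit a.s., then so does $\|y(k)-u_k\|$.

We also need the following form of the Robbins–Siegmund theorem [15].

**Proposition 1.** Let $Y_k,b_k,c_k$, $k\ge K$, be nonnegative and adapted, and let $a_k\ge0$ be deterministic and summable. Suppose that
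$$\mathbb E[Y_{k+1}\mid\mathcal F_k]\le(1+a_k)Y_k+b_k-c_k$$
and that $M:=\Pi\,(\mathbb EY_K+\sum_k\mathbb Eb_k)<\infty$, where $\Pi=\prod_k(1+a_k)$. Then $Y_k$ has a finite limit a.s., $\sum_k\mathbb Ec_k\le M$, and $\mathbb P(\sup_kY_k>\epsilon)\le M/\epsilon$ for all $\epsilon>0$.

*Proof.* Let $\tilde Y_k=Y_k\prod_{t\ge k}(1+a_t)+\Pi\,\mathbb E[\sum_{t\ge k}b_t\mid\mathcal F_k]$. Then $\tilde Y_k\ge Y_k$, $\mathbb E\tilde Y_K=M$, and $\mathbb E[\tilde Y_{k+1}\mid\mathcal F_k]\le\tilde Y_k-c_k$. The second term of $\tilde Y_k$ is a nonnegative supermartingale whose mean tends to zero, so it tends to zero a.s. The claims follow from the convergence theorem and the maximal inequality for nonnegative supermartingales. ∎

**Proof of Theorem 1.** Part 1 follows from Lemma 2. For part 2, apply Lemma 3 with the subgradients $\eta_k\in\partial J_k(u_k)$ used in (4). Then $G_k\ge0$, so $Y_k$ converges by (9) and Proposition 1. ∎

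**Proof of Theorem 2.** We will use the inequality
$$J_k(z)-J_k(x)\ge\tfrac1N\big(f(z)-f^*\big)-l\varepsilon_k\|z-x\|,\qquad x\in X^*,\ z\in\mathbb R^n,\tag{11}$$
which holds because each $f_i$ is $l$-Lipschitz.

**1)** Fix $x\in X^*$ and apply Lemma 3 with $u_k=x$ and $\eta_k=0$. By (8) and (10), $\|y(k)-x\|\le C(1+Y_k)$. Hence (9) and (11) give
$$\mathbb E[Y_{k+1}\mid\mathcal F_k]\le Y_k+C(\gamma_k+\beta_k\varepsilon_k)(1+Y_k)+C\beta_ke(k)-\frac{2\beta_k}N\big(f(y(k))-f^*\big).$$
By (5) and Proposition 1, $\|y(k)-x\|$ converges a.s. and $\sum_k\beta_k\mathbb E[f(y(k))-f^*]<\infty$. Since $f(x_i(k))\le f(y(k))+Nl\,e(k)$, the series in the statement is also finite.

Almost surely, $\|y(k)-x\|$ converges for all $x$ in a countable dense subset of $X^*$, and hence for all $x\in X^*$. Also $\liminf_kf(y(k))=f^*$ a.s., because $\sum_k\beta_k=\infty$. The bounded sequence $y(k)$ therefore has a cluster point $x^*\in X^*$. The convergent sequence $\|y(k)-x^*\|$ must then tend to zero, and consensus gives $x_i(k)\to x^*$.

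**2)** If (5) fails, then $\sum_k\beta_k|w_i(\alpha_k)-1/N|=\infty$ for some $i$. Since $w_i$ is rational and $\alpha_k$ is monotone, $w_i(\alpha_k)-1/N$ is eventually nonzero and of one sign. Choose the sign of $c=\pm(\mathbf e_i-\mathbf 1/N)$ so that $\lambda_k:=c^Tw(\alpha_k)$ is eventually positive. Then $\sum_k\beta_k\lambda_k=\infty$, and $\lambda_k$ has a limit $\lambda_\infty\ge0$.

For a convex 1-Lipschitz function $H$ on $\mathbb R^2$, to be chosen, let $f_j(x)=H(x)-c_jx^{(2)}$ for $j\in\mathcal V$. We may take $l=2$, and
$$f=NH,\qquad J_k(x)=H(x)-\lambda_kx^{(2)}.$$
Let $u_k$ be a deterministic solution of (4) with $u_{k_0}=0$.

*Case $\lambda_\infty>0$.* Take $H(x)=\lambda_\infty\|x\|/2$, so that $X^*=\{0\}$. Then $u^{(2)}_{k+1}\ge u^{(2)}_k+\beta_k(\lambda_k-\lambda_\infty/2)$, and so $\|u_k\|\to\infty$. By Theorem 1, every agent's state tends to infinity in norm a.s.

*Case $\lambda_\infty=0$.* Let $t_1,t_2,\dots$ run periodically through $-1,0,1$. Define
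$$z_j=(t_j,2^{1-j}),\qquad S_j=\operatorname{conv}\big(([-1,1]\times[0,2^{-j}])\cup\{z_j\}\big),\qquad\sigma_j=2^{-j}/3.$$
The sets $S_j$ decrease to $[-1,1]\times\{0\}$.

The inequality $z_j^{(2)}-x^{(2)}\ge\sigma_j\|x-z_j\|$ holds at $z_j$ and on the rectangle $[-1,1]\times[0,2^{-j}]$. By convexity it holds on $S_j$. Applying it to the projection of an arbitrary $x$ onto $S_j$ gives
$$2\operatorname{dist}(x,S_j)+z_j^{(2)}-x^{(2)}\ge\sigma_j\|x-z_j\|,\qquad x\in\mathbb R^2.\tag{12}$$

We now choose numbers $\kappa_j>0$ and successive disjoint integer intervals $I_j=[K_j,K_j']$, starting with $\kappa_1=1/2$. Given $\kappa_j$, take $K_j\ge k_0$ beyond the previous intervals such that $0<\lambda_k\le\kappa_j/2$ for all $k\ge K_j$. Next take $K_j'$ so large that
$$\frac{\sigma_j}j\sum_{k\in I_j}\beta_k\lambda_k>\Big(2+2\sum_{k<K_j}\beta_k\Big)^2+4\sum_{k\ge0}\beta_k^2.\tag{13}$$
Finally, put $\kappa_{j+1}=\min\{\kappa_j/2,\ \frac{\sigma_j}4\min_{k\in I_j}\lambda_k\}$. The function
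$$H(x)=\sum_{j\ge1}\kappa_j\operatorname{dist}(x,S_j)$$
is convex and 1-Lipschitz, and $X^*=[-1,1]\times\{0\}$.

Let $k\in I_j$. The terms of $H$ with index at most $j$ are nonnegative and vanish at $z_j$. The remaining terms sum to a $2\kappa_{j+1}$-Lipschitz function. Since $\kappa_j\ge2\lambda_k$, (12) yields
$$J_k(x)-J_k(z_j)\ge(\sigma_j\lambda_k-2\kappa_{j+1})\|x-z_j\|\ge\tfrac12\sigma_j\lambda_k\|x-z_j\|.$$
The subgradient inequality then gives
$$\|u_{k+1}-z_j\|^2\le\|u_k-z_j\|^2-\sigma_j\beta_k\lambda_k\|u_k-z_j\|+4\beta_k^2.$$
Moreover, $\|u_{K_j}-z_j\|\le2+2\sum_{k<K_j}\beta_k$. Summing over $I_j$ and using (13), we find $k\in I_j$ with $\|u_k-z_j\|\le1/j$. Thus $(-1,0)$, $(0,0)$ and $(1,0)$ are all cluster points of $u_k$.

By Theorem 1, $\|y(k)-u_k\|$ converges a.s. If $y(k)$ converged on such a sample path, its limit would be equidistant from three distinct collinear points, which is impossible. By consensus, no agent's state converges.

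**3)** If $w_i(\alpha_\infty)\ne1/N$ for some $i$, the case $\lambda_\infty>0$ above provides a counterexample. Conversely, let $w(\alpha_\infty)=\mathbf 1/N$, so that $\varepsilon_k\to0$, and let $X^*$ be bounded.

We first show that $\varrho_k:=\operatorname{dist}(u_k,X^*)\to0$ for every sequence that satisfies (4) from some time on. Fix $\epsilon>0$. By compactness of $X^*$ and convexity of $f$, there is $\sigma>0$ such that $f(z)-f^*\ge2N\sigma\operatorname{dist}(z,X^*)$ whenever this distance is at least $\epsilon$. For large $k$ with $\varrho_k\ge\epsilon$, inequality (11) at the projection of $u_k$ gives
$$\varrho_{k+1}^2\le\varrho_k^2-2\sigma\beta_k\varrho_k+l^2\beta_k^2\le\varrho_k^2-\sigma\epsilon\beta_k.$$
If $\varrho_k<\epsilon$, then $\varrho_{k+1}\le\epsilon+l\beta_k$. Since $\sum_k\beta_k=\infty$ and $\beta_k\to0$, we obtain $\limsup_k\varrho_k\le\epsilon$, as required.

Now start (4) at time $K$ from $u_K=y(K)$, using subgradients of least norm. In Lemma 3 we have $G_k\ge0$ and $Y_K\le C(e(K)^2+\beta_K^2)$. By (8), (10) and Proposition 1,
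$$\mathbb P\Big(\sup_{k\ge K}\|y(k)-u_k\|>\epsilon\Big)\le\frac C{\epsilon^2}\Big(\mathbb E[e(K)^2]+\sum_{k\ge K}\big(\gamma_k+\beta_k\mathbb E[e(k)]\big)\Big).$$
The left side is at least $\mathbb P(\limsup_k\operatorname{dist}(y(k),X^*)>\epsilon)$. The right side has lower limit zero as $K\to\infty$, by Lemma 2 and $\sum_k\alpha_k=\infty$. Consensus completes the proof. ∎

**Proof of Theorem 3.** If $\delta_2\le1$ and $2\delta_2-\delta_1>1$, then Assumption 3 holds. For finite $r$, $\varepsilon_k/\alpha_k^r$ has a finite positive limit, while $\varepsilon_k=0$ for $r=\infty$. So (5) is equivalent to $\delta_2+r\delta_1>1$.

In the remaining cases we show that the algorithm is not exact. Start all agents at one point $x^0$. Since $L_s\mathbf 1=0$, we have $\max_i\|x_i(k_0)-x^0\|\le C$ with $C$ independent of $x^0$. After time $k_0$, this maximum grows by at most $l\beta_k$ per step. If $\delta_2>1$, the objectives $f_i(x)=|x|$ with a large $x^0$ are therefore a counterexample.

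Now let $\delta_2\le1$ and $2\delta_2-\delta_1<1$. The sequence $s_k=\min\{1,\beta_k/\alpha_k\}$ is eventually nonincreasing, and there is $\nu>1$ with
$$\sum_k\beta_ks_k^\nu=\infty.\tag{14}$$
On $\mathbb R^2$, take $f_i(x)=\|x\|_\nu-x^{(1)}-c_ix^{(2)}$ with $c=\mathbf e_1-\mathbf e_2$. Then $X^*=[0,\infty)\times\{0\}$. Write $x_i(k)=(\xi_i(k),\zeta_i(k))$. For $k\ge k_0$,
$$\xi(k+1)=W(k)\xi(k)+\beta_kb(k),\qquad0\le b_i(k)\le2.$$
Choose $x^0$ so that all $\xi_i(k_0)\ge1$. Then $\xi_i(k)\ge1$ for all $k\ge k_0$, and Bernoulli's inequality gives
$$b_i(k)=1-\Big(1-\frac{|\zeta_i(k)|^\nu}{\|x_i(k)\|_\nu^\nu}\Big)^{(\nu-1)/\nu}\ge\frac{\nu-1}\nu\,\frac{|\zeta_i(k)|^\nu}{\|x_i(k)\|_\nu^\nu}.\tag{15}$$

Let $Z_k=v(k)^T\xi(k)$. For large $R$, let $\tau$ be the first $k\ge k_0$ with $\max_i\xi_i(k)>R$. Identity (7) and the bounds following it do not involve $\beta_k$, so they still apply. On $\{k<\tau\}$ they give
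$$\mathbb E[Z_{k+1}\mid\mathcal F_k]\ge Z_k+c_0\beta_k\sum_ib_i(k)-C_R\Delta_k.$$
Since $0\le Z_{k\wedge\tau}\le R+2\beta_0$, it follows that $\mathbb E\sum_{k_0\le k<\tau}\beta_k\sum_ib_i(k)<\infty$. Letting $R\to\infty$ and using (15), we get $\sum_k\beta_k\|\zeta(k)\|_\infty^\nu<\infty$ on almost every path with bounded states.

Suppose that on such a path all agents converge to a point of $X^*$. Then $\zeta(k)\to0$, so the second coordinate of $d_1(k)$ tends to $-1$. For large $k$, (2) gives
$$\beta_k/2\le\zeta_1(k+1)-\zeta_1(k)+2\alpha_k\|\zeta(k)\|_\infty.$$
Multiply by $s_k^\nu$, and use $\alpha_ks_k\le\beta_k$ and Young's inequality:
$$\tfrac14\beta_ks_k^\nu\le s_k^\nu\big(\zeta_1(k+1)-\zeta_1(k)\big)+C\beta_k\|\zeta(k)\|_\infty^\nu.$$
By summation by parts, the right side has bounded partial sums. This contradicts (14). ∎

### A. Examples

**Example 1 (Bursty packet losses).** Let $B=[b_{ij}]$ be doubly stochastic with a strongly connected digraph. Each directed link $\ell$ between distinct agents is switched on and off by its own two-state chain. These chains are independent, and each has stationary on-probability $\bar p\in(0,1)$ and second eigenvalue $\rho\in(0,1)$. The weight of a lost link is added to the receiver's diagonal entry.

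Here $\bar L=\bar p(I-B)$, so $r\ge1$. Conditional balance fails, since the conditional mean $\rho L_s+(1-\rho)\bar L$ is unbalanced when exactly one link is on. We claim:

- (a) $r=1$ if and only if $\sum_jb_{ij}^2\ne\sum_jb_{ji}^2$ for some $i$.
- (b) If $B$ is symmetric, then $r=2$ if and only if its diagonal entries are not all equal.
- (c) If $B$ is invariant under a transitive group of permutations of the agents, then $r=\infty$.

Claim (c) holds because, by uniqueness in Lemma 1, $w(\alpha)$ is invariant under the group.

For (a) and (b), let $\chi_\ell$ be the on-indicator of $\ell$ minus $\bar p$. For the link from $j$ to $i$, put $E_\ell=b_{ij}\mathbf e_i(\mathbf e_i-\mathbf e_j)^T$. As a function of the state, the Laplacian is $L=\bar L+\sum_\ell\chi_\ell E_\ell$. Write $\langle\cdot\rangle$ for the $\mu$-average, and let $m_2=\langle\chi_\ell^2\rangle>0$ and $m_3=\langle\chi_\ell^3\rangle$.

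Let the row vectors $v^{[t]}$ and $w^{[t]}$ be the coefficients of $\alpha^t$ in $v^T$ and $w^T$. The chain is reversible and $P\chi_\ell=\rho\chi_\ell$, so (3) and its $\mu$-average give
$$(I-P)v^{[t+1]}=-(Pv^{[t]})L,\qquad w^{[t]}\bar L=-\rho\sum_\ell\langle\chi_\ell v^{[t]}\rangle E_\ell.\tag{16}$$
For $t\ge1$ we have $w^{[t]}\mathbf 1=0$, so $w^{[t]}=0$ if and only if $w^{[t]}\bar L=0$.

Starting from $v^{[0]}=\mathbf 1^T/N$, we obtain
$$v^{[1]}=w^{[1]}-\frac{\sum_\ell\chi_\ell\mathbf 1^TE_\ell}{N(1-\rho)},\qquad w^{[1]}\bar L=\frac{\rho m_2}{N(1-\rho)}\sum_\ell\mathbf 1^TE_\ell^2.$$
The $i$th entry of the last sum is $\sum_j(b_{ij}^2-b_{ji}^2)$, which proves (a).

If $B$ is symmetric, then $w^{[1]}=0$. Multiply the first equation of (16), for $t=1$, by $\chi_\ell$ and average. Substituting the result into the second equation gives
$$w^{[2]}\bar L=-\frac{\rho^2}{N(1-\rho)^2}\sum_\ell\mathbf 1^T\big(m_2E_\ell\bar LE_\ell+m_3E_\ell^3\big).$$
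The terms with $m_3$ cancel between opposite links. The $i$th entry of the remaining sum is $m_2\bar p\sum_jb_{ij}^2(b_{jj}-b_{ii})$. By connectivity, these entries all vanish exactly when the diagonal of $B$ is constant. This proves (b).

For instance, the path on three agents with link weights $1/3$ has $r=2$. The exponent pairs $(0.1,0.7)$ and $(0.2,0.7)$ both satisfy the step-size assumption of [6]. The algorithm is exact for the second pair and not for the first, so weaker averaging restores convergence. With a constant consensus step-size $\alpha\in(0,1)$ and Assumption 3, it fails to be exact for all but finitely many $\alpha$.

**Example 2 (Every order occurs).** A fixed unbalanced graph has order zero. For an integer $r\ge1$, take $N=2$ and the cyclic chain $1\to2\to\dots\to r+2\to1$. Let $A_{r+2}=I$. For $s\le r+1$, let both rows of $A_s$ equal $(\frac12+\epsilon_s,\frac12-\epsilon_s)$, where $\epsilon_s=2^{-r-1}(-1)^{s-1}\binom r{s-1}$.

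Write $v_s^T=(\frac12+\psi_s,\frac12-\psi_s)$. Equation (3) becomes
$$\psi_s=(1-\alpha)\psi_{s+1}+\alpha\epsilon_s\quad(s\le r+1),\qquad\psi_{r+2}=\psi_1.$$
Summing gives $\sum_{s\le r+1}\psi_s=\sum_s\epsilon_s=0$. Iterating around the cycle and applying the binomial theorem then gives
$$w_1(\alpha)-\frac12=\frac{\psi_1}{r+2}=\frac{2^{-r-1}\alpha^{r+1}}{(r+2)\big(1-(1-\alpha)^{r+1}\big)}.$$
Hence the balance order is exactly $r$.

## V. Conclusions

Under Assumption 3, condition (5) characterizes the finite irreducible Markovian networks over which the consensus subgradient algorithm converges almost surely to an optimal solution. For power-law step-sizes, the network enters the criterion only through its balance order. The boundary line $2\delta_2-\delta_1=1$, which lies outside the step-size range of [6], is not decided here.

## Appendix: Proof of Key Lemmas

**Proof of Lemma 1.** Let $p^*_{ts}=\mu_sp_{st}/\mu_t$ be the transition probabilities of the reversed chain, which is irreducible. Consider the chain on $\mathcal I\times\mathcal V$ that moves from $(t,i)$ to $(s,j)$ with probability $p^*_{ts}[I-\alpha L_s]_{ij}$.

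The diagonal of $I-\alpha L_s$ is positive, so all states with the same second coordinate communicate. If $[A_s]_{ij}>0$, then $(s,j)$ can be reached from some $(t,i)$. Since the union graph is strongly connected, this chain is irreducible. Its stationary law is therefore unique and positive, and its first marginal is $\mu$. Equation (3) says exactly that $(s,j)\mapsto\mu_s[v_s]_j$ is this law. This proves existence, uniqueness and positivity on $(0,1)$.

The stationary law solves a nonsingular system made of the normalization and $mN-1$ equations affine in $\alpha$. Cramer's rule gives the rational form and the degree bound. The entries are bounded on $(0,1)$, so they have no pole at zero.

Letting $\alpha\to0$ in (3) gives $v_s(0)=\sum_tp_{st}v_t(0)$. By irreducibility, $v_s(0)$ does not depend on $s$. Averaging (3) over $\mu$ gives $\sum_s\mu_sq_s(\alpha)^TL_s=0$ for $\alpha>0$, and hence $v_s(0)^T\bar L=0$. Thus $v_s(0)=\pi$, which is unique and positive by strong connectivity. ∎

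**A one-step inequality.** Both remaining proofs use the following estimate. Fix $k\ge k_0$, and define
$$\mathcal U_k(u)=\sum_iv_i(k)\|x_i(k)-u\|^2,\qquad D_k=\sum_{i,j}a_{ij}(k)\|x_i(k)-x_j(k)\|^2.$$
Let $u,\eta$ be $\mathcal F_k$-measurable with $\|\eta\|\le l$. We omit the argument $k$ from $x_i,d_i,y,q_i,W$, and put $\hat x_i=\sum_jW_{ij}x_j$. Then
$$\|\hat x_i-u\|^2=\sum_jW_{ij}\|x_j-u\|^2-\frac12\sum_{j,j'}W_{ij}W_{ij'}\|x_j-x_{j'}\|^2.$$
In the last sum, keep only the terms with $j=i$ or $j'=i$. By (7), with $c_1=c_0(1-\bar\alpha)$,
$$\sum_iq_i\|\hat x_i-u\|^2\le\mathcal U_k(u)-c_1\alpha_kD_k.$$

The points $x_i,\hat x_i,y$ lie in the convex hull of the states, which has diameter $e(k)$. The subgradient inequality therefore gives
$$(d_i-\eta)^T(\hat x_i-u)\ge f_i(y)-f_i(u)-\eta^T(y-u)-3l\,e(k).$$
Also, by (7) and the bounds following it, $\mathbb E[v_i(k+1)\mid\mathcal F_k]\le(1+C\Delta_k)q_i$. Expanding $\|\hat x_i-u-\beta_k(d_i-\eta)\|^2$ now yields
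$$\begin{aligned}\mathbb E[\mathcal U_{k+1}(u-\beta_k\eta)\mid\mathcal F_k]\le(1+C\Delta_k)\Big\{&\mathcal U_k(u)-c_1\alpha_kD_k+6l\beta_ke(k)+4l^2\beta_k^2\\&-2\beta_k\Big[\sum_iq_i\big(f_i(y)-f_i(u)\big)-\eta^T(y-u)\Big]\Big\}.\end{aligned}\tag{17}$$

**Proof of Lemma 2.** Let $V_k=\min_u\mathcal U_k(u)$. The minimizer is $\sum_iv_i(k)x_i(k)$, and
$$c_0e(k)^2/2\le V_k\le e(k)^2.$$
Apply (17) at this minimizer with $\eta=0$. The square bracket is at least $-l\,e(k)$, so
$$\mathbb E[V_{k+1}\mid\mathcal F_k]\le(1+C\Delta_k)V_k-c_1\alpha_kD_k+C\big(\beta_ke(k)+\beta_k^2\big).\tag{18}$$
Multiply by the bounded factor $\prod_{t>k}(1+C\Delta_t)$, take expectations, and sum. For every $K$,
$$\sum_{k=k_0}^K\alpha_k\mathbb ED_k\le C+C\sum_{k=k_0}^K\beta_k\mathbb E[e(k)].\tag{19}$$

By irreducibility there are $h\ge1$ and $p_0>0$ such that, given $\mathcal F_k$, the chain visits every state during $[k,k+h-1]$ with probability at least $p_0$. At each time $t\ge k_0$,
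$$\|x_i(t+1)-x_i(t)\|\le\sqrt{D_t}+l\beta_t,$$
and $\|x_i(t)-x_j(t)\|\le C\sqrt{D_t}$ whenever $a_{ij}(t)>0$.

If every state is visited, every edge of the union graph is present at some time in the window. The two preceding bounds then control the distance between its endpoints' states at time $k$. Summing along paths of the union graph gives, on this event,
$$e(k)^2\le C\sum_{t=k}^{k+h-1}(D_t+\beta_t^2).$$
Since $e(k)$ is $\mathcal F_k$-measurable, $p_0\mathbb E[e(k)^2]$ is at most the expectation of the right side. Using also $e(t+1)\le e(t)+2l\beta_t$, we obtain
$$\mathbb E[e(k+h)^2]\le C\sum_{t=k}^{k+h-1}(\mathbb ED_t+\beta_t^2).$$

Put $T_K=\sum_{k=k_0}^K\alpha_k\mathbb E[e(k)^2]$. Multiply the last inequality by $\alpha_{k+h}$, use $\alpha_{k+h}\le\alpha_t$, and sum over $k$. By (19) and the Cauchy–Schwarz inequality,
$$T_K\le C+C\sum_{k=k_0}^K\beta_k\mathbb E[e(k)]\le C+C\Big(\sum_k\frac{\beta_k^2}{\alpha_k}\Big)^{1/2}\sqrt{T_K}.$$
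So $T_K$ is bounded, and both series in the lemma converge.

By (18) and Proposition 1, $V_k$ converges a.s. Its limit is zero, because $\sum_k\alpha_kV_k<\infty$ a.s. and $\sum_k\alpha_k=\infty$. Hence $e(k)\to0$ a.s. ∎

**Proof of Lemma 3.** Let $\phi_k\in\mathbb R^N$ have entries $f_i(y(k))-f_i(u_k)$. The vector $\phi_{k+1}$ is $\mathcal F_k$-measurable. By (10) and $\|y(k+1)-y(k)\|\le e(k)+l\beta_k$,
$$\|\phi_k\|\le C\sqrt{U_k},\qquad\|\phi_{k+1}-\phi_k\|\le C\big(e(k)+\beta_k\big).\tag{20}$$
Set $\Lambda_k=\gamma_k(1+U_k)+\beta_ke(k)$. Inequality (17) with $u=u_k$ and $\eta=\eta_k$ gives
$$\mathbb E[U_{k+1}\mid\mathcal F_k]\le U_k-2\beta_kG_k-2\beta_k\big(q(k)-w(\alpha_k)\big)^T\phi_k+C\Lambda_k.\tag{21}$$

We remove the term containing $q(k)-w(\alpha_k)$ by solving a Poisson equation. By irreducibility, $\Gamma=(I-P+\mathbf 1\mu^T)^{-1}$ exists, and $(I-P)\Gamma=I-\mathbf 1\mu^T$. Thus the vectors $g_s(\alpha)=\sum_t\Gamma_{st}q_t(\alpha)$ are bounded and Lipschitz on $[0,\bar\alpha]$, and
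$$g_s(\alpha)-\sum_tp_{st}g_t(\alpha)=q_s(\alpha)-w(\alpha).\tag{22}$$

Put $R_k=2\beta_kg_{\theta(k)}(\alpha_k)^T\phi_k$. Then
$$\mathbb E[R_{k+1}\mid\mathcal F_k]=2\beta_{k+1}\sum_tp_{\theta(k)t}\,g_t(\alpha_{k+1})^T\phi_{k+1}.$$
By (20), replacing first $\phi_{k+1}$ by $\phi_k$, and then $\beta_{k+1},\alpha_{k+1}$ by $\beta_k,\alpha_k$, changes the right side by at most $C\Lambda_k$. With (22), this gives
$$\Big|\mathbb E[R_{k+1}\mid\mathcal F_k]-R_k+2\beta_k\big(q(k)-w(\alpha_k)\big)^T\phi_k\Big|\le C\Lambda_k.\tag{23}$$

Finally, $|R_k|\le C\beta_k\sqrt{U_k}\le U_k/2+C_0\beta_k^2$ for a fixed constant $C_0$. Hence $Y_k=U_k-R_k+C_0\beta_k^2$ satisfies (8). Combining (21) and (23), and using $\beta_{k+1}\le\beta_k$ and $U_k\le2Y_k$, proves (9). All constants depend only on the network, $l$, $\bar\alpha$ and $\beta_0$. ∎
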